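# Sharp Limits on the Power of Confidence Bands for the Causal Dose Response Function

Claude

*Autonomous unpublished manuscript*

## Abstract

A test can show that a dose response function is not flat without identifying any dose at which the function differs from its mean. Hudson et al. (2023) address the second task by inverting a test and plotting the envelope of the resulting confidence set. We determine how large the standard deviation of the function must be before a uniformly valid band can exclude zero at even one dose. Over a second-order Sobolev ball of known radius, where tests need a signal of order $n^{-4/9}$, the answer is $n^{-2/5}$, with no logarithmic factor. The lower bound holds for all bands, already in a randomized trial with binary or Gaussian outcomes. A band that uses a randomly selected dose attains it in observational studies, under overlap, a moment bound and a product-rate condition. Test inversion falls short by a polynomial factor. In the Gaussian trial, the best class of contrasts and critical value chosen without the outcomes give the exact rate $(n\log n)^{-3/8}$. We obtain the corresponding rates for every integer order of smoothness and, up to a logarithmic factor, for joint statements about any number of doses.

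## 1 Introduction

An investigator who finds that a continuous exposure affects an outcome will next want to know which exposure levels do better or worse than average. The usual tool is a simultaneous confidence band for the mean-centered dose response function. If the band contains zero at every dose, it gives no answer, however small the p-value of the global test.

Global tests are now well developed. Westling (2022) tests flatness through integrals of the dose response function. Doss et al. (2024) use a quadratic statistic built on the pseudo-outcomes of Kennedy et al. (2017). Hudson, Carone and Shojaie (2021) and Osom, Shojaie and Hudson (2026) treat general function-valued parameters by maximizing estimated contrasts over a class $\mathcal H$. Hudson et al. (2023) apply this approach to the dose response function, invert the test over a Sobolev ball, and report the smallest band containing all accepted functions. They regard the band as a main advantage of their method and the choice of $\mathcal H$ as a main difficulty. This raises two questions. How much can a better $\mathcal H$ improve the band? Can any band retain the power of the test?

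Existing lower bounds address different questions. The minimax testing rate is due to Ingster (1993). Low (1997), Genovese and Wasserman (2008) and Hoffmann and Nickl (2011) study the length of an interval at a fixed point or the maximal width of a band. Freeman (2026) studies the power of honest intervals for a given scalar parameter. These results leave open whether a band can exclude zero at a point chosen from the data. In multiple testing, the requirement that a global rejection come with an individual rejection is called consonance (Gabriel, 1969; Romano, Shaikh and Wolf, 2011). To our knowledge, its minimax cost over smoothness classes has not been determined.

In this paper, we find that cost over Sobolev balls of known radius. In a Gaussian trial, we also find the further cost of test inversion when the contrasts and critical value are chosen without the outcomes. Both costs are polynomial in the sample size. The lower bounds rest on two tools. One is a Gaussian inequality for convex acceptance regions that does not depend on the size of $\mathcal H$. The other is a branching prior under which the dose response function is easily seen to be nonzero, yet no rule can reliably name a dose where it is nonzero.

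Section 2 describes the model and summarizes the rates. Section 3 gives the lower bounds and the exact rate for test inversion. Section 4 constructs confidence sets that improve on inversion, and Section 5 discusses limitations. Proofs are in the Appendix.

## 2 Overview

### 2.1 Statistical Model

We observe $n$ independent copies of $O=(W,A,Y)\sim P$, with covariates $W$, exposure $A\in[0,1]$ and outcome $Y$. Let $Q_P(w,a)=E_P[Y\mid W=w,A=a]$, and let $g_P(a\mid w)$ be the conditional density of the exposure. Define
$$\theta_P(a)=E_P[Q_P(W,a)],\qquad \bar\theta_P=\theta_P-E_P[\theta_P(A)],\qquad \sigma_P^2=\mathrm{Var}_P\{\theta_P(A)\}.$$
Under consistency, positivity and no unmeasured confounding, $\theta_P$ is the causal dose response function.

Norms $\|\cdot\|_p$ and inner products of functions refer to Lebesgue measure on $[0,1]$. Fix an integer $s\ge1$ and $p\in[2,\infty]$, and let
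$$\Theta=\{\theta:\ \theta^{(s-1)}\text{ is absolutely continuous},\ \|\theta\|_\infty\le1,\ \|\theta^{(s)}\|_p\le1\}.$$
For a fixed $G\ge2$, we make the following assumptions.

**Assumption A1 (Overlap and moments).** $G^{-1}\le g_P\le G$ and $E_P[Y^2\mid W,A]\le G$.

**Assumption A2 (Smoothness).** $\theta_P\in\Theta$.

The ball of Hudson et al. (2023), before its basis is truncated for computation, is the periodic, mean-zero version of the case $s=p=2$. The perturbations in our lower bounds are periodic with mean zero, so those bounds also apply to that ball.

The lower bounds use two submodels in which there are no covariates and $A$ is uniform. In the *binary trial*, $Y\in\{-1,1\}$ has conditional mean $\theta(A)$. In the *Gaussian trial*, $Y=\theta(A)+\xi$ with an independent standard normal error $\xi$. In either trial we write $P_\theta$ and $\sigma_\theta$.

A confidence set $\mathcal C_n$, possibly randomized, is *honest* at level $\alpha\in(0,1)$ on a model $\mathcal P$ if
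$$\liminf_{n\to\infty}\inf_{P\in\mathcal P}P(\bar\theta_P\in\mathcal C_n)\ge1-\alpha.$$
Its band at the dose $a$ is $[\inf_{f\in\mathcal C_n}f(a),\ \sup_{f\in\mathcal C_n}f(a)]$. We study the event
$$E_k=\{\text{there are doses }a_1,\dots,a_k\text{ such that no }f\in\mathcal C_n\text{ vanishes at all of them}\}.$$
We consider procedures for which this event is measurable and the doses can be selected measurably.

If the band excludes zero somewhere, then $E_1$ occurs. Every simultaneous band defines a confidence set, so an upper bound on the probability of $E_1$ applies to all bands. Taking $k=2$ allows comparisons between two doses, and larger $k$ allows more diffuse statements.

### 2.2 Summary of Results

Let $\eta(a)=\sqrt2\sin(2\pi a)$. For $s=p=2$, the table gives the order of $\sigma_\theta$ that is necessary and sufficient for high power in the Gaussian trial. For a band, power is the probability of excluding zero somewhere.

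| Procedure | Worst case over $\Theta$ | Alternatives $\theta=\tau\eta$, $\tau>0$ |
|---|---|---|
| Best test of flatness (classical) | $n^{-4/9}$ | $n^{-1/2}$ |
| Best honest band (Theorems 2–4) | $n^{-2/5}$ | $n^{-4/9}$ |
| Best inversion band with outcome-free tuning (Theorem 1) | $(n\log n)^{-3/8}$ | $(n\log n)^{-3/8}$ |

The rates in the middle row also hold in the binary trial. The rate $n^{-2/5}$ remains attainable under confounding when Assumption B in Section 4 holds.

## 3 Limits on Power

### 3.1 Bands Obtained by Test Inversion

In a trial, the one-step estimator of Hudson et al. (2023) for a candidate $\theta$ and a contrast $h$ reduces to an empirical covariance, whatever nuisance estimates are used. Inverting their test gives
$$\mathcal C_n=\Big\{\bar\theta:\ \theta\in\Theta,\ \sup_{h\in\mathcal H_n}\big|\mathrm{Cov}_n\{Y-\theta(A),h(A)\}\big|\le t_n\Big\},\tag{1}$$
where $\bar\theta=\theta-\int\theta$. We call $(\mathcal H_n,t_n)$ *outcome-free* if it depends only on the exposures and on variables independent of the sample, such as an external study. The class $\mathcal H_n$ may be arbitrarily large.

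The acceptance region in (1) is a convex set of residual vectors. The following lemma shows that, with high probability, an accepted Gaussian vector remains accepted after each of many small perturbations.

**Lemma 1.** *Let $\xi\sim N(0,I_n)$, let $B\subset\mathbb R^n$ be closed and convex, and let $V=-V\subset\mathbb R^n$ be finite and nonempty. Then*
$$P(\xi\in B,\ \xi+V\not\subset B)\le E\max_{v\in V}\langle\xi,v\rangle.$$

The proof adapts the argument of Nazarov (2003), which attaches disjoint regions to the faces of a polyhedron. Nazarov's bound depends on the number of faces, and a recent refinement depends on the Gaussian width of their normals (*Intrinsic Geometry*, 2026). Lemma 1 depends only on the perturbations, which lets us treat all classes $\mathcal H_n$ at once.

**Theorem 1.** *Consider the Gaussian trial, and let*
$$\rho_n^{\rm inv}=(n\log n)^{-(s-1/p)/(2s+1-2/p)}.$$

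*(a) For every $\varepsilon>0$ there is $c>0$ with the following property. Suppose that $(\mathcal H_n,t_n)$ is outcome-free, that (1) is honest at level $\alpha$, and that $2\theta_n\in\Theta$. For large $n$, with $P_{\theta_n}$-probability at least $1-\alpha-\varepsilon$, the band contains*
$$[\bar\theta_n(a)-c\rho_n^{\rm inv},\ \bar\theta_n(a)+c\rho_n^{\rm inv}]\quad\text{at every }a\in[0,1].$$
*In particular, if $\|\bar\theta_n\|_\infty\le c\rho_n^{\rm inv}$, the band excludes zero somewhere with probability at most $\alpha+\varepsilon$.*

*(b) For all $\alpha,\beta\in(0,1)$ there are $C$ and an outcome-free $(\mathcal H_n,t_n)$ such that (1) is honest at level $\alpha$ and the following holds. For large $n$, the band excludes zero somewhere with probability at least $1-\beta$ whenever $\theta\in\Theta$ and $\sigma_\theta\ge C\rho_n^{\rm inv}$.*

The band grows with $t_n$. Part (a) therefore also covers a bootstrap critical value, with $\alpha'$ in place of $\alpha$, if that value exceeds an outcome-free critical value of level $\alpha'$ with probability tending to one. The logarithmic gain in (b) comes from the known power of maximum statistics against weak, dense signals (see Kock and Preinerstorfer, 2023).

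### 3.2 Arbitrary Confidence Sets

To bound the power of every honest set, we seek a prior under which $\theta$ vanishes with high probability at any dose the statistician selects. Independent sparse bumps achieve this only with a logarithmic loss. Among many bumps, a few receive extreme noise, and the posterior is then confident that they are present.

We remove the loss by giving each bump a competing explanation: a sparse cluster of narrower bumps with greater expected mass. Data that strongly favor the bump favor the cluster even more, and the cluster vanishes at most doses. The narrower bumps receive their own competitors in turn.

Formally, take a forest with at most $n$ nodes and depths $d(v)\in\{0,\dots,J\}$. Attach a function $f_v$ to each node, with $\sum_v|f_v|\le1/4$. Label the nodes independently. A node at depth $j$ is *split* with probability $\pi_j<1$, *on* with probability $(1-\pi_j)q_j$, and *off* otherwise, where $\pi_J=0$ and $0<q_j\le1/12$. A node is *active* if it is on and all its ancestors are split. Set
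$$\theta=\sum_{v\text{ active}}f_v.$$
All of these objects may depend on $n$. Write $\mathrm{ch}(v)$ for the children of $v$, and $|f|_n^2=\sum_{i=1}^nf(A_i)^2$.

**Lemma 2.** *Draw $\theta$ as above and then draw the data from either trial. Assume the following.*

1. *For each $j<J$ there is $\lambda_j\ge1$ such that $\pi_j\ge e^{2-\lambda_j}$ and, for every $v$ at depth $j$,*
$$q_{j+1}\sum_{u\in\mathrm{ch}(v)}f_u=\lambda_jf_v,\qquad \pi_{j+1}\,\#\mathrm{ch}(v)\le\tfrac12.$$
2. *With probability tending to one, $\big|\sum_{u\in\mathrm{ch}(v)}|f_u|\big|_n^2\le1/2$ for all $v$ with $d(v)<J$, and $|f_v|_n^2\le1/(32\log n)$ for all $v$ with $d(v)=J$.*

*Then any doses $\hat a_1,\dots,\hat a_k$ selected from the data and independent randomization satisfy*
$$P\{\theta(\hat a_i)\ne0\text{ for some }i\}\le3k\sup_a\sum_vq_{d(v)}\mathbf 1\{f_v(a)\ne0\}+o(1).$$
*The remainder depends on neither $k$ nor the selection rule.*

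The refinement equation for B-splines supplies the identity in condition 1, and leads to our main lower bound.

**Theorem 2.** *In each case below, for every $\varepsilon>0$ there is $c>0$ such that, in either trial, every confidence set that is honest at level $\alpha$ satisfies*
$$\limsup_{n\to\infty}\ \inf_{\theta\in\Theta:\ \sigma_\theta\ge c\rho_n}P_\theta(E_k)\le\alpha+\varepsilon.$$

*(a) $p<\infty$, $k$ is fixed, and $\rho_n=n^{-s/(2s+1)}$.*

*(b) $p=\infty$, $k=1$, and $\rho_n=(n\log n)^{-s/(2s+1)}$.*

*(c) $p=2$, $k=k_n$ is arbitrary, and $\rho_n=\max\{(nk\log n)^{-s/(2s+1)},\ n^{-2s/(4s+1)}\}$.*

For $p=\infty$, Theorems 1(b) and 2(b) match, so inversion is rate optimal in the Gaussian trial. The next section shows that it is polynomially suboptimal for every finite $p\ge2$.

## 4 Confidence Band Construction

### 4.1 Inference at Randomly Selected Doses

Inversion bands lose power because a narrow spike could be hidden at any given dose. For finite $p$, a member of $\Theta$ cannot have such spikes at most doses simultaneously, so a randomly drawn dose usually avoids them. Average-coverage bands rest on a related observation (Wahba, 1983; Cai, Low and Ma, 2014). Here we keep full simultaneous coverage.

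Let
$$\rho=\rho_{n,k}=\max\{(nk)^{-s/(2s+1)},\ n^{-2s/(4s+1)}\},\qquad K=\lceil\rho^{-1/s}\rceil.$$
Divide the sample into three folds of size at least $\lfloor n/3\rfloor$. Fit nuisance estimators $Q_n$ and $g_n$ on the third fold, and define
$$R_n(a)=\int\{Q_P(w,a)-Q_n(w,a)\}\Big\{\frac{g_P(a\mid w)}{g_n(a\mid w)}-1\Big\}\,dP(w).$$

**Assumption B.** We have $|Q_n|\le G$ and $g_n\ge G^{-1}$. With probability tending to one, uniformly over $P\in\mathcal P$,
$$\min\{\|R_n\|_2,\ \rho^{-1/(2s)}\|R_n\|_1\}\le\rho.$$

In a trial, $Q_n=0$ and $g_n=1$ give $R_n=0$. For $k=1$, the displayed condition holds if $\|R_n\|_1\le n^{-1/2}$. Since
$$\|R_n\|_1\le G^2\int|(Q_n-Q_P)(g_n-g_P)|\,dP,$$
it follows from a uniform version of the product-rate condition B2 of Hudson et al. (2023). No Donsker condition is needed.

Let $\mathcal V$ be the space of functions that have integral zero and are polynomials of degree less than $s$ on each of $K$ equal intervals. Define
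$$D(O;h)=\frac{h(A)\{Y-Q_n(W,A)\}}{g_n(A\mid W)}+\int_0^1h(a)Q_n(W,a)\,da.$$
For a constant $M$, proceed as follows.

1. For $l=1,2$, let $u_l\in\mathcal V$ be the function for which $\langle u_l,h\rangle$ equals the average of $D(O_i;h)$ over fold $l$ for all $h\in\mathcal V$. Put $U_n=\langle u_1,u_2\rangle$.
2. If $U_n\le M^2\rho^2$, let $\mathcal C_n$ contain all functions.
3. Otherwise, let $v$ be $u_1$ minus the average of $u_1(A_i)$ over fold 2. Draw $a_1,\dots,a_k$ independently from the density $v^2/\|v\|_2^2$, and set
$$\mathcal C_n=\{f:\ L_n(f)\ge M^2\rho^2/8\},\qquad L_n(f)=\frac{\|v\|_2^2}{k}\sum_{j=1}^k\frac{f(a_j)}{v(a_j)}.\tag{2}$$

In step 3, $u_1$ is nonzero with integral zero, so $v$ is nonzero. Whenever that step is reached, $E_k$ occurs. If $k=1$, the band then excludes zero at $a_1$.

**Theorem 3.** *Let $k=k_n$ be arbitrary, and suppose Assumptions A1, A2 and B hold on $\mathcal P$. For all $\alpha,\beta\in(0,1)$ there are constants $M$ and $C$, depending only on $(s,G,\alpha,\beta)$, such that this confidence set is honest at level $\alpha$ and*
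$$\liminf_{n\to\infty}\ \inf_{P\in\mathcal P:\ \sigma_P\ge C\rho_{n,k}}P(U_n>M^2\rho_{n,k}^2)\ge1-\beta.$$

Theorems 2(a) and 3 identify $n^{-s/(2s+1)}$ as the exact rate for bands when $2\le p<\infty$. This holds in every model that contains one of the trials and satisfies the assumptions. To display the whole curve, one can intersect our set with any other honest set. The error levels add, and the power is retained.

For $p=2$, Theorems 2(c) and 3 also show how many doses a conclusion must involve to retain the minimax testing rate. It suffices to use $\lceil n^{1/(4s+1)}\rceil$ doses, and $o(n^{1/(4s+1)}/\log n)$ doses do not suffice.

### 4.2 A Smooth Alternative

The alternatives in Theorem 2 oscillate rapidly, so one might hope that a band can match a test when the truth is smooth. The next result shows that it cannot, even when the shape of the alternative is known.

**Theorem 4.** *Consider either trial, and let $\rho_n=n^{-2s/(4s+1)}$.*

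*(a) For every $\varepsilon>0$ there is $c>0$ such that every confidence set that is honest at level $\alpha$ satisfies $\limsup_nP_{\tau_n\eta}(E_1)\le\alpha+\varepsilon$ whenever $|\tau_n|\le c\rho_n$.*

*(b) For all $\alpha,\beta\in(0,1)$ there are $C$ and a randomized band, honest at level $\alpha$, with the following property. For large $n$, it excludes zero somewhere with $P_{\tau\eta}$-probability at least $1-\beta$ whenever $\tau\eta\in\Theta$ and $\tau\ge C\rho_n$.*

Part (b) estimates the distance between the truth and the fitted sinusoid, an idea taken from the confidence balls of Robins and van der Vaart (2006).

## 5 Conclusion

Over Sobolev balls, summarizing a confidence set by a band has an unavoidable polynomial cost in power. A significant global test alongside a band that contains zero everywhere is therefore to be expected over a wide range of signal sizes. Inverting a supremum test with outcome-free tuning adds a second polynomial cost in the Gaussian trial. No choice of contrasts removes that second cost, but inference at one randomly selected dose does.

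Our results treat the smoothness and radius of $\Theta$ as known, and we have not optimized constants or studied finite-sample performance. Theorem 1 concerns Gaussian errors and does not cover arbitrary tuning of $\mathcal H_n$ on the outcomes, although Theorems 2 and 4(a) do cover such tuning. When the number of doses grows, our bounds for $p=2$ differ by a factor of at most $(\log n)^{s/(2s+1)}$, and we leave that gap open.

## References

Cai, T. T., Low, M. and Ma, Z. (2014). Adaptive confidence bands for nonparametric regression functions. *Journal of the American Statistical Association* **109**, 1054–1070.

Doss, C. R., Weng, G., Wang, L., Moscovice, I. and Chantarat, T. (2024). A nonparametric doubly robust test for a continuous treatment effect. *Annals of Statistics* **52**. arXiv:2202.03369.

Freeman, H. (2026). Local asymptotic power of honest confidence intervals. arXiv:2607.10558.

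Gabriel, K. R. (1969). Simultaneous test procedures: some theory of multiple comparisons. *Annals of Mathematical Statistics* **40**, 224–250.

Genovese, C. and Wasserman, L. (2008). Adaptive confidence bands. *Annals of Statistics* **36**, 875–905.

Hoffmann, M. and Nickl, R. (2011). On adaptive inference and confidence bands. *Annals of Statistics* **39**, 2383–2409.

Hudson, A., Carone, M. and Shojaie, A. (2021). Inference on function-valued parameters using a restricted score test. arXiv:2105.06646.

Hudson, A., Geng, E. H., Odeny, T. A., Bukusi, E. A., Petersen, M. L. and van der Laan, M. J. (2023). An approach to nonparametric inference on the causal dose response function. arXiv:2306.07736.

Ingster, Y. I. (1993). Asymptotically minimax hypothesis testing for nonparametric alternatives, I–III. *Mathematical Methods of Statistics* **2**.

*Intrinsic Geometry for Gaussian Anti-Concentration, Bootstrap and Approximations* (2026). arXiv:2612.24214.

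Kennedy, E. H., Ma, Z., McHugh, M. D. and Small, D. S. (2017). Non-parametric methods for doubly robust estimation of continuous treatment effects. *Journal of the Royal Statistical Society, Series B* **79**, 1229–1245.

Kock, A. B. and Preinerstorfer, D. (2023). Consistency of $p$-norm based tests in high dimensions: characterization, monotonicity, domination. *Bernoulli* **29**.

Low, M. G. (1997). On nonparametric confidence intervals. *Annals of Statistics* **25**, 2547–2554.

Nazarov, F. (2003). On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. In *Geometric Aspects of Functional Analysis*, 169–187. Springer.

Osom, A., Shojaie, A. and Hudson, A. (2026). A general nonparametric framework for testing hypotheses about function-valued parameters. arXiv:2604.20045.

Robins, J. and van der Vaart, A. (2006). Adaptive nonparametric confidence sets. *Annals of Statistics* **34**, 229–253.

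Romano, J. P., Shaikh, A. and Wolf, M. (2011). Consonance and the closure method in multiple testing. *International Journal of Biostatistics* **7**.

Wahba, G. (1983). Bayesian "confidence intervals" for the cross-validated smoothing spline. *Journal of the Royal Statistical Society, Series B* **45**, 133–150.

Westling, T. (2022). Nonparametric tests of the causal null with nondiscrete exposures. *Journal of the American Statistical Association* **117**, 1551–1562.

## Appendix

### Proofs of theoretical results

Throughout, $n$ is large, and $C$ denotes a constant that does not depend on $n$ and may change between lines.

**Proof of Lemma 1.**

First let $B=\bigcap_{l\le m}\{x:\langle x,h_l\rangle\le b_l\}$. A constraint with $h_l$ orthogonal to $V$ is unaffected by the translations, and removing it can only enlarge the event in the lemma. Remove all such constraints. If none remain, the event is empty. Otherwise, rescale so that $\max_{v\in V}\langle v,h_l\rangle=1$ for each $l$, and let $v_l\in V$ attain this maximum.

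Put $F(x)=\max_l\{\langle x,h_l\rangle-b_l\}$. The event in the lemma implies $-1<F(\xi)\le0$. Let $B_l$ be the set of $x$ such that $F(x)>-1$ and $l$ is the smallest maximizing index. These sets are disjoint. Adding $tv_l$ with $t\ge0$ increases the $l$th affine function by $t$ and each of the others by at most $t$. Hence
$$x\in B_l\quad\Longrightarrow\quad x+tv_l\in B_l\ \text{ and }\ F(x+tv_l)=F(x)+t.$$

Condition on the component of $\xi$ orthogonal to $v_l$, and let $Z=\langle\xi,v_l\rangle/|v_l|$. The values of $Z$ for which $\xi\in B_l$ form either the empty set or a half-line with a finite left endpoint $z$. Those that also give $F(\xi)\le0$ lie in $[z,z+|v_l|]$. For $y\ge z$, the standard normal density satisfies
$$\phi(y)=\int_y^\infty x\phi(x)\,dx\le\int_z^\infty x_+\phi(x)\,dx.$$
It follows that
$$P\{\xi\in B_l,\ F(\xi)\le0\}\le E\big[\langle\xi,v_l\rangle_+\mathbf 1\{\xi\in B_l\}\big].$$
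By symmetry of $V$, $\langle\xi,v_l\rangle_+\le\max_{v\in V}\langle\xi,v\rangle$. Summing over $l$ proves the inequality for polyhedra.

A general closed convex set is the intersection of a decreasing sequence of polyhedra. If the event holds for the intersection, it holds for all sufficiently late members of the sequence. Fatou's lemma completes the proof. ∎

**Proof of Theorem 1.**

Let $K=\lceil(n\log n)^{1/(2s+1-2/p)}\rceil$ and $\rho=K^{-(s-1/p)}\asymp\rho_n^{\rm inv}$. Then $n/K\gg\log n$, $\rho\gg n^{-1/2}$, and $K/n\asymp\rho^2\log n$.

*Part (a).* Choose a smooth $\chi$ that is supported on $[-3,3]$, equals one on $[-1,1]$, and has integral zero. For $j=1,\dots,K$, define
$$e_j(a)=\rho\sum_{m\in\mathbb Z}\chi(Ka-j-Km).$$
Each $e_j$ has integral zero, and $\|e_j\|_\infty+\|e_j^{(s)}\|_p\le C$. Thus $\theta_n\pm ce_j\in\Theta$ for small $c$. At every dose, some $e_j$ equals $\rho$. By a Chernoff bound, with probability tending to one,
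$$\max_j|e_j|_n^2\le Cn\rho^2/K\le C/\log n.$$

Condition on such exposures and on $(\mathcal H_n,t_n)$. The error vector $\xi$ is still standard normal. Let $B$ be the closed convex set of accepted residual vectors. The statistic in (1) is unchanged by adding a constant to $\theta$, so $\bar\theta_n\in\mathcal C_n$ exactly when $\xi\in B$.

Apply Lemma 1 to the vectors $\pm c\,(e_j(A_i))_{i\le n}$. Its right side is at most
$$Cc\,(\log n)^{-1/2}\{2\log(2K)\}^{1/2},$$
which is below $\varepsilon/2$ for small $c$. With probability at least $1-\alpha-\varepsilon$, all the functions $\bar\theta_n\pm ce_j$ therefore belong to $\mathcal C_n$. This proves (a).

*Part (b).* Divide $[0,1]$ into $K$ equal cells with midpoints $x_j$. Let $\sum_il_{ij}Y_i$ be the value at $x_j$ of the least squares polynomial of degree $s-1$ fitted in cell $j$. Put $\nu_j^2=\sum_il_{ij}^2$.

By Bernstein's inequality, the rescaled Gram matrices converge in probability, uniformly over cells, to a fixed positive definite matrix. On an event for the exposures whose probability tends to one, the weights therefore reproduce polynomials of degree less than $s$ and satisfy
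$$\sum_i|l_{ij}|\le C,\qquad \nu_j\asymp(K/n)^{1/2}.$$
Members of $\Theta$ have uniformly bounded variation, and their Taylor remainders on a cell are at most $C\rho$. By the Dvoretzky–Kiefer–Wolfowitz inequality, we may also require on this event that
$$\sup_{\theta\in\Theta}\max_j\Big|\sum_il_{ij}\theta(A_i)-\frac1n\sum_i\theta(A_i)-\bar\theta(x_j)\Big|\le C\rho.\tag{3}$$

Off this event, set $t_n=\infty$. On it, take $\mathcal H_n=\{h_1,\dots,h_K\}$ with $h_j(A_i)=nl_{ij}/\nu_j$. Set $t_n=z+1/z$, where the normal upper tail satisfies $\bar\Phi(z)=\alpha/(4K)$. Then $z\asymp(\log n)^{1/2}$ and $\nu_j/z\asymp\rho$.

Let $\theta_0$ be the truth. Given the exposures, the variables $Z_j=\sum_il_{ij}\xi_i/\nu_j$ are independent and standard normal. The $j$th covariance in (1), evaluated at $\theta_0$, equals $Z_j-\bar\xi/\nu_j$, where $\bar\xi$ is the average error. With probability tending to one, $\max_j|\bar\xi|/\nu_j\le1/z$. A union bound now proves honesty.

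On these events, (3) shows that every accepted $\theta$ satisfies
$$|\bar\theta(x_j)-\bar\theta_0(x_j)-\nu_jZ_j|\le\nu_jz+C_1\rho\quad\text{for all }j.$$
Put $y_j=(|\bar\theta_0(x_j)|-C_1\rho)_+/\nu_j$. The band excludes zero if, for some $j$ with $y_j>0$,
$$\mathrm{sign}\{\bar\theta_0(x_j)\}\,Z_j>z-y_j.\tag{4}$$

On any block of $s$ consecutive cells, $\bar\theta_0$ is within $C\rho$ of a polynomial of degree less than $s$. By Lagrange interpolation, that polynomial is bounded on the block by a constant times its largest absolute value at the midpoints. Consequently,
$$\sigma_{\theta_0}^2\le C\Big\{\rho^2+K^{-1}\sum_j\bar\theta_0(x_j)^2\Big\}\le C\rho^2\Big\{1+K^{-1}\sum_j(zy_j)^2\Big\}.\tag{5}$$

If some $y_j\ge2z$, then (4) holds with probability tending to one. Otherwise, we use the inequality
$$\bar\Phi(z-x)=\int_z^\infty\phi(u)e^{ux-x^2/2}\,du\ge\bar\Phi(z)e^{zx/2},\qquad 0\le x\le z.$$
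Taking $x=y_j/2$ gives $\bar\Phi(z-y_j)\ge\bar\Phi(z)(zy_j)^2/32$. The events (4) are conditionally independent, so the probability that none occurs is at most
$$\exp\Big\{-\frac{\alpha}{128K}\sum_j(zy_j)^2\Big\}.$$
By (5), this is below $\beta/2$ when $\sigma_{\theta_0}/\rho$ exceeds a large enough constant. ∎

**Proof of Lemma 2.**

Condition on exposures that satisfy condition 2, and let $\ell$ be the conditional log likelihood. Define $S_\theta(f)=\sum_iZ_i(\theta)f(A_i)$, where $Z_i(\theta)=Y_i-\theta(A_i)$ in the Gaussian trial and $Z_i(\theta)=Y_i/\{1+Y_i\theta(A_i)\}$ in the binary trial. If $\|\theta\|_\infty,\|f\|_\infty\le1/4$, then
$$S_\theta(f)-2|f|_n^2\le\ell(\theta+f)-\ell(\theta)\le S_\theta(f).\tag{6}$$
The Gaussian case is immediate. The binary case follows from $|Z_i(\theta)|\le4/3$ and $x-x^2\le\log(1+x)\le x$ for $|x|\le1/3$. Under $P_\theta$, the $Z_i(\theta)$ are independent and centered. The Gaussian tail bound or Hoeffding's inequality gives
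$$P_\theta\{S_\theta(f)>x\}\le\exp\{-x^2/(4|f|_n^2)\},\qquad x>0.\tag{7}$$

*Posterior probability that a node is active.* Fix $v$ at depth $j$. Let $\mathcal F_v$ be generated by the data, the randomization, and all labels outside the subtree rooted at $v$. Let $\theta_{-v}$ be the sum over the active nodes outside that subtree. Put
$$\Delta_v=\ell(\theta_{-v}+f_v)-\ell(\theta_{-v}),\qquad x=S_{\theta_{-v}}(f_v).$$
Both are $\mathcal F_v$-measurable, and $\Delta_v\le x$ by (6).

If some ancestor of $v$ is not split, then $v$ is inactive. Otherwise, the conditional probabilities of off, on and split are proportional to
$$(1-\pi_j)(1-q_j),\qquad(1-\pi_j)q_je^{\Delta_v},\qquad\pi_jH_v.$$
Here $H_v$ is the likelihood ratio relative to $\theta_{-v}$ when $v$ is split, averaged over the labels of its descendants.

If $\Delta_v\le1$, comparing on with off bounds the probability of on by $eq_j/(1-q_j)\le3q_j$.

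Now suppose that $\Delta_v>1$ and $j<J$. With prior probability at least $1/2$, no child of $v$ is split. Given this event, the subtree contributes $\sum_{u\in\mathrm{ch}(v)}\zeta_uf_u$, where the $\zeta_u$ are independent Bernoulli$(q_{j+1})$ variables. This sum has mean $\lambda_jf_v$, and its squared $|\cdot|_n$ norm is at most $1/2$. Jensen's inequality and (6) give
$$H_v\ge\tfrac12\exp(\lambda_jx-1).$$
Since $x>1$, comparing on with split bounds the probability of on by
$$\frac{2q_j}{\pi_j}e^{1-(\lambda_j-1)x}\le\frac{2q_j}{\pi_j}e^{2-\lambda_j}\le2q_j.$$
We have shown that
$$P(v\text{ is active}\mid\mathcal F_v)\le3q_{d(v)}\quad\text{unless }d(v)=J\text{ and }\Delta_v>1.\tag{8}$$

*Nodes at the last depth.* Condition instead on all labels. If $v$ is active at depth $J$, then (6), applied to $-f_v$, gives
$$\Delta_v=\ell(\theta)-\ell(\theta-f_v)\le S_\theta(f_v)+2|f_v|_n^2.$$
By (7) and condition 2, $\Delta_v>1$ has probability at most $n^{-2}$. The probability that this happens for some active node at depth $J$ is therefore at most $1/n$.

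*Conclusion.* If $\theta(\hat a_i)\ne0$, some active node $v$ has $f_v(\hat a_i)\ne0$. The event $\{f_v(\hat a_i)\ne0\}$ belongs to $\mathcal F_v$. Summing (8) over $v$ and $i$ proves the claim. The remainder is at most $1/n$ plus the probability that condition 2 fails. ∎

We will also use a version of the second-moment calculation of Ingster (1993).

**Lemma 3.** *Let $K=\lceil n^{2/(4s+1)}\rceil$, $r=s+1$, and $\|\theta^*\|_\infty\le1/2$. Suppose that each of $f_1,\dots,f_K$ is bounded in absolute value by $cK^{-s}$, is supported on a set of measure at most $r/K$, and overlaps at most $2r$ of these functions. Let $X_1,\dots,X_K\in[-1,1]$ be independent and centered. In either trial, for small $c$, the total variation distance between $P_{\theta^*}^n$ and the mixture of $P^n_{\theta^*+\sum_iX_if_i}$ is at most $Cc^2+o(1)$, where $C$ depends only on $s$.*

*Proof.* Let $f=\sum_iX_if_i$, and let $\tilde f=\sum_i\tilde X_if_i$ be an independent copy. In the binary and Gaussian trials, respectively, the second moment of the mixture likelihood ratio is
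$$E\Big(1+\int\frac{f\tilde f}{1-\theta^{*2}}\Big)^n\qquad\text{and}\qquad E\Big(\int e^{f\tilde f}\Big)^n.$$
We have $n\|f\tilde f\|_\infty^2\le CnK^{-4s}\to0$. Both expressions are therefore at most $\{1+o(1)\}E\exp(X^\top\Gamma\tilde X)$, where $\Gamma_{il}=n\int f_if_l\,\omega$ for a weight $1\le\omega\le2$. The Frobenius norm satisfies
$$\|\Gamma\|_F^2\le Cc^4n^2K^{-4s-1}\le Cc^4.$$
By Hoeffding's lemma, replacing $X$ and then $\tilde X$ by independent standard normal vectors cannot decrease the expectation. It is thus at most $\det(I-\Gamma^2)^{-1/2}\le1+Cc^4$. The Cauchy–Schwarz inequality gives the result. ∎

**Proof of Theorem 2.**

*Reduction.* Fix a small $\delta\in(0,1/4)$. Suppose that a prior on functions with integral zero has the following two properties.

- The event $\mathcal G=\{\theta\in\Theta,\ \sigma_\theta\ge c\rho_n\}$ has probability at least $1-\delta-o(1)$.
- For every rule selecting $k$ doses, $\theta$ is nonzero at one or more of them with probability at most $\delta+o(1)$.

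On $E_k$, either $\theta\notin\mathcal C_n$ or $\theta$ is nonzero at a selected dose. Honesty then gives $P(E_k\cap\mathcal G)\le\alpha+\delta+o(1)$. The infimum in the theorem is at most $(\alpha+\delta)/(1-\delta)+o(1)$, which suffices for small $\delta$.

*Splines.* Let $\varphi$ be the cardinal B-spline of order $r=s+1$, the $r$-fold convolution of $\mathbf 1_{[0,1]}$. It is supported on $[0,r]$ and takes values in $[0,1]$. Its $(s-1)$st derivative is Lipschitz, and its integer translates sum to one. For every integer $N\ge2$,
$$\varphi(x)=\sum_{i=0}^{r(N-1)}c_{N,i}\,\varphi(Nx-i),\qquad0<c_{N,i}\le1.\tag{9}$$
To see this, convolve $r$ copies of the identity $\mathbf 1_{[0,1)}(x)=\sum_{i=0}^{N-1}\mathbf 1_{[0,1)}(Nx-i)$. Then $c_{N,i}$ is $N^{1-r}$ times the coefficient of $z^i$ in $(1+z+\dots+z^{N-1})^r$, and that coefficient is at most $N^{r-1}$.

*Part (a): the prior.* Put $D_0=p(13s+4)$. Choose an integer $T\ge\max(12,2r^2,6k/\delta)$ such that $t^{-D_0}\ge e^{2-t}$ for all $t\ge T$. Let $J=\lceil\log\log n\rceil$, and set
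$$\lambda_j=T^{j+1},\qquad q_j=\lambda_j^{-1},\qquad N_j=\lambda_j^{13},\qquad \pi_j=\lambda_j^{-D_0}\quad(j<J).$$
With $K=\lceil n^{1/(2s+1)}\rceil$ and a small constant $c_0$, define widths and height bounds by
$$w_0=\frac1{2rK},\qquad w_{j+1}=\frac{w_j}{N_j},\qquad b_0=c_0K^{-s},\qquad b_{j+1}=\lambda_j^3b_j.$$

A node $v$ at depth $j$ has a location $x_v$, a height $y_v$, and the function
$$f_v(a)=y_v\Big\{\varphi\Big(\frac{a-x_v}{w_j}\Big)-\varphi\Big(\frac{a-x_v-1/2}{w_j}\Big)\Big\}.$$
There are $K$ roots, with height $b_0$ and locations $0,rw_0,\dots,(K-1)rw_0$. For $j<J$, the children of $v$ have locations $x_v+iw_{j+1}$ and heights $y_vc_{N_j,i}\lambda_j\lambda_{j+1}$, for $0\le i\le r(N_j-1)$. Because $\lambda_{j+1}\le\lambda_j^2$, every height at depth $j$ is at most $b_j$.

Each $f_v$ has integral zero, is nonnegative on $[0,1/2]$, and is nonpositive on $[1/2,1]$. The support of a child lies within that of its parent. At any dose, at most $r^j$ of the functions at depth $j$ are nonzero.

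*Part (a): the conditions of Lemma 2.* Both $r^J$ and $\prod_{j\le J}\lambda_j$ are $n^{o(1)}$. The forest therefore has at most $Kn^{o(1)}\le n$ nodes, and
$$\sum_v|f_v|\le\sum_jr^jb_j=o(1).$$
Equation (9) gives the identity in condition 1. The rest of that condition follows from the choice of $T$ and from $rN_j\pi_{j+1}\le r\lambda_j^{13-D_0}\le1/2$.

Since $nw_J\ge n^{2/3-o(1)}$, a Chernoff bound shows that, with probability tending to one, every support at every depth $j$ contains at most $4rnw_j$ exposures. Put $m_j=\lambda_j^6nw_jb_j^2$. The definitions give
$$m_0\le T^6c_0^2,\qquad m_{j+1}=\lambda_{j+1}^6\lambda_j^{-13}m_j\le m_j/T.$$
Choose $c_0$ so that $m_0\le1/(8r)$. The children of a node share its sign, so $\sum_{u\in\mathrm{ch}(v)}|f_u|\le\lambda_j^3|f_v|$. The squared $|\cdot|_n$ norm of this sum is at most $4rm_j\le1/2$. At depth $J$,
$$|f_v|_n^2\le4rm_J\le T^{-J}\le(\log n)^{-2}.$$
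Thus condition 2 holds. The bound in Lemma 2 is at most
$$3k\sum_jr^jq_j+o(1)\le6k/T+o(1)\le\delta+o(1).$$

*Part (a): smoothness and separation.* Let $\theta_j$ be the sum over the active nodes at depth $j$. For almost every $a$, $|\theta_j^{(s)}(a)|\le Cr^jb_jw_j^{-s}$, and $\theta_j^{(s)}(a)$ is nonzero with probability at most $r^j\prod_{i<j}\pi_i$. By Jensen's inequality,
$$E\|\theta_j^{(s)}\|_p\le Cc_0r^{2j}\prod_{i<j}\lambda_i^{3+13s-D_0/p}\le Cc_0(r^2/T)^j\le Cc_02^{-j}.$$
Summing over $j$ and applying Markov's inequality gives $P(\theta\notin\Theta)\le\delta$ for small $c_0$.

With probability tending to one, at least $K/(4T)$ roots are active. Their supports do not overlap, and there is no cancellation between nodes. Hence $\sigma_\theta^2\ge b_0^2/(CT)$. The reduction proves (a).

*Parts (b) and (c).* In case (c), first consider those $n$ for which the first term of the maximum is the larger. Then $k\le n^{1/(4s+1)}$, which also holds in case (b). Use only the roots of the preceding construction, so that $J=0$, and take
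$$K=\lceil(nk\log n)^{1/(2s+1)}\rceil,\qquad q_0=\frac{\delta}{3k},\qquad b_0=c_0k^{1/2}K^{-s}.$$
We have $k^2\le K\le n^{2/5+o(1)}$, so $b_0\to0$ and $Kq_0\to\infty$. With probability tending to one,
$$\max_v|f_v|_n^2\le2nb_0^2/K\le2c_0^2/\log n.$$
For small $c_0$, Lemma 2 applies and gives the bound $\delta+o(1)$.

In case (b), $\|\theta^{(s)}\|_\infty\le Cc_0$. In case (c), $E\|\theta^{(s)}\|_2^2\le Cq_0b_0^2K^{2s}\le C\delta c_0^2$. In both cases, with probability tending to one,
$$\sigma_\theta^2\ge q_0b_0^2/C\asymp K^{-2s}.$$
The reduction applies again.

For the remaining $n$ in case (c), take $K=\lceil n^{2/(4s+1)}\rceil$ roots of height $c_0K^{-s}$ and add them with independent random signs. For small $c_0$, every resulting function lies in $\Theta$ and has $\sigma_\theta\asymp K^{-s}$. The event $E_k$ implies $0\notin\mathcal C_n$, so its probability at $\theta=0$ is at most $\alpha+o(1)$. By Lemma 3, its probability under the mixture is at most $\alpha+Cc_0^2+o(1)$. ∎

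**Proof of Theorem 3.**

Condition on a third fold for which the inequality in Assumption B holds. Write $\theta=\theta_P$, $\bar\theta=\bar\theta_P$, $\theta^\circ=\theta-\int\theta$ and $\sigma=\|\theta^\circ\|_2$. Then $\sigma\le\|\bar\theta\|_2$ and $\sigma_P\le G^{1/2}\sigma$. The definition of $\rho$ gives
$$n^{-1}\le\rho^2,\qquad K/n\le2k\rho^2,\qquad K/n^2\le2\rho^4,\qquad K\le2n.\tag{10}$$

*The statistic $U_n$.* Iterated expectation and Assumption A1 give
$$E[D(O;h)]=\langle h,\theta+R_n\rangle,\qquad E[D(O;h)^2]\le C\|h\|_2^2.$$
Let $\Pi$ be the orthogonal projection onto $\mathcal V$. The functions $u_1$ and $u_2$ are independent with mean $\mu=\Pi(\theta+R_n)$, and
$$\mathrm{Var}\langle u_l,h\rangle\le C\|h\|_2^2/n\quad(h\in L_2),\qquad E\|u_l-\mu\|_2^2\le CK/n.\tag{11}$$
Taylor's theorem gives $\|\Pi\theta-\theta^\circ\|_2\le CK^{-s}$. Since $\|h\|_\infty\le CK^{1/2}\|h\|_2$ on $\mathcal V$, we also have
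$$\|\Pi R_n\|_2\le\min\{\|R_n\|_2,\ CK^{1/2}\|R_n\|_1\}\le C\rho.$$
Thus $\|\mu-\theta^\circ\|_2\le C\rho$. By independence and (11), $EU_n=\|\mu\|_2^2$ and $\mathrm{Var}(U_n)\le C(\|\mu\|_2^2/n+K/n^2)$. Together with (10), this yields
$$E(U_n-\sigma^2)^2\le C\rho^2(\sigma+\rho)^2.\tag{12}$$

*The contrast $L_n$.* Define $v$ and $L_n$ whether or not step 3 is reached, with $L_n=0$ if $v=0$. Let $\mathbb P_2$ denote the average over the exposures in fold 2, and write $Pf=\int f\,dP_A$ for the law $P_A$ of $A$. Then
$$v-\bar\theta=(u_1-\mu)+(\mu-\theta^\circ)-e_n,$$
where
$$e_n=(\mathbb P_2-P)u_1+P(u_1-\mu)+P(\mu-\theta^\circ).$$
The density of $A$ is bounded by $G$, and $E\|u_1\|_2^2\le C$. Independence of the folds and (11) therefore give $Ee_n^2\le C\rho^2$. Hence
$$E\|v-\bar\theta\|_2^2\le Ck\rho^2,\qquad E\langle v-\bar\theta,\bar\theta\rangle^2\le C\rho^2\|\bar\theta\|_2^2.$$

Given the data, $L_n(\bar\theta)$ has mean $\langle v,\bar\theta\rangle$ and variance at most
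$$k^{-1}\big\{\|v\|_2^2\|\bar\theta\|_2^2-\langle v,\bar\theta\rangle^2\big\}\le k^{-1}\|\bar\theta\|_2^2\|v-\bar\theta\|_2^2.$$
The inequality holds because the expression in braces equals $\|\bar\theta\|_2^2$ times the squared distance from $v$ to the span of $\bar\theta$. Consequently,
$$E\{L_n(\bar\theta)-\|\bar\theta\|_2^2\}^2\le C\rho^2\|\bar\theta\|_2^2.\tag{13}$$

*Coverage and power.* Let $M\ge1$, and apply Markov's inequality to (12) and (13).

- If $\sigma\le M\rho/2$, step 3 is reached with probability at most $C/M^2$.
- If $\sigma>M\rho/2$, then $L_n(\bar\theta)\ge\|\bar\theta\|_2^2/2\ge M^2\rho^2/8$ except with probability at most $C/M^2$.
- If $\sigma\ge2M\rho$, step 3 is reached except with probability at most $C/M^2$.

For large $M$, the first two statements prove honesty. The third proves the power claim for $\sigma_P\ge2G^{1/2}M\rho$. Removing the conditioning on the third fold changes these probabilities by $o(1)$, uniformly over $\mathcal P$. ∎

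**Proof of Theorem 4.**

*Part (a).* We may assume $\varepsilon\le1$. Let $K=\lceil n^{2/(4s+1)}\rceil$ and $q=\varepsilon/(6r)$, with $r$ and $\varphi$ as in the proof of Theorem 2. For $i=1,\dots,K$, define
$$\chi_i(a)=\sum_{m\in\mathbb Z}\varphi(2Ka-i-Km),\qquad f_i=\tau_n\eta\chi_i/q.$$
The $\chi_i$ have period $1/2$, have supports of measure $r/K$, and sum to one. At most $r$ of them are nonzero at any dose. Since $\eta(a+1/2)=-\eta(a)$, each $f_i$ has integral zero.

Let $\theta=\sum_i\zeta_if_i$, where the $\zeta_i$ are independent Bernoulli$(q)$ variables. Then $\|\theta\|_\infty\to0$ and $\|\theta^{(s)}\|_\infty\le C|\tau_n|K^s/q$, so $\theta\in\Theta$ for small $c$. With probability tending to one,
$$\max_i|f_i|_n^2\le CnK^{-2s-1}=o(1/\log n).$$
Lemma 2 with $J=0$, together with honesty, bounds the probability of $E_1$ under this prior by $\alpha+3rq+o(1)=\alpha+\varepsilon/2+o(1)$.

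Finally, $\theta=\tau_n\eta+\sum_i(\zeta_i-q)f_i$. For small $c$, Lemma 3 shows that the mixture is within total variation distance $\varepsilon/2+o(1)$ of $P_{\tau_n\eta}^n$. This proves (a).

*Part (b).* Compute $u_1$ and $U_n$ as in Section 4.1, with $\rho=\rho_n$, $Q_n=0$ and $g_n=1$. For an arbitrary truth $\theta\in\Theta$, put $\tau=\langle\bar\theta,\eta\rangle$, $\hat\tau=\langle u_1,\eta\rangle$ and $\sigma=\|\bar\theta\|_2$. By (11), (12) and the bound $\|\mu-\bar\theta\|_2\le C\rho$, there is $M'\ge1$ such that, with probability at least $1-\min(\alpha,\beta)/2$,
$$|\hat\tau-\tau|\le M'\rho,\qquad|U_n-\sigma^2|\le M'\rho(\sigma+\rho).\tag{14}$$

Let $\delta=\alpha/16$, and take $M$ large relative to $M'/\delta$. Make no restriction on the function unless
$$\hat\tau\ge M\rho\qquad\text{and}\qquad U_n\le(1+\delta)\hat\tau^2.\tag{15}$$
If (15) holds, draw $a$ from the density $\eta^2$ and report $\{f:f(a)/\eta(a)\ge\hat\tau/4\}$. The band of this set excludes zero at $a$.

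When (14) and (15) both hold, we have $\tau\ge\hat\tau/2$ and $\sigma\le(1+\delta)^{1/2}\hat\tau+2M'\rho$. For large $M$, it follows that $\sigma^2\le(1+2\delta)\tau^2$. Given the data, $\bar\theta(a)/\eta(a)$ has mean $\tau$ and variance $\sigma^2-\tau^2\le2\delta\tau^2$. By Chebyshev's inequality, it falls below $\tau/2$ with probability at most $8\delta=\alpha/2$. Since $\tau/2\ge\hat\tau/4$, the total noncoverage probability is at most $\alpha$.

If $\theta=\tau\eta$ with $\tau\ge2M\rho$, then $\sigma=\tau$, and (14) implies (15) for large $M$. The band therefore excludes zero with probability at least $1-\beta$. ∎
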